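# Staleness Guarantees using Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling-based crawler keeps no change history: it inspects a few pages of each site and divides its downloads according to what it finds. Cho and Ntoulas showed that a greedy division detects the most changes in one download cycle. We ask how stale the local copy becomes when such policies run for many cycles. We allow any sequence of changes that is fixed in advance, on sites of equal size, and we compare with the best choice of one revisit frequency per site, made in hindsight. Our upper bounds have an additive error that vanishes as the number of downloads per site per cycle grows.

The greedy policy can be worse than this benchmark by an unbounded factor. Its rival, the proportional policy, is within a factor of exactly 4/3 when it sweeps each site cyclically. A one-line modification, which counts a changed sample *against* its site if the copy was recent, lowers the factor to $\alpha\approx1.1777$ when cycles are short compared with the benchmark's revisit intervals. If sites may open and close, both constants are optimal. No policy that merely counts changed samples beats 4/3, and no online policy beats $\alpha$, even if it remembers everything and is notified of every change.

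## 1 Introduction

A crawler with limited bandwidth must decide which of its local copies to refresh. One approach is to estimate how often each page changes and derive revisit frequencies from the estimates [2, 4]. Cho and Ntoulas [3] proposed an alternative that needs no history. In each download cycle the crawler samples a few pages from every site. The *greedy* policy then downloads the sites with the most changed samples, while the *proportional* policy divides the downloads in proportion to the changed samples. They proved that greedy detects more changes in expectation, recommended it for practice, and suggested that detecting many changes also keeps the copy fresh.

Their comparison covers a single cycle, with the fraction of changed pages in each site taken as given. In a running system these fractions are produced by the policy itself, since a change that is missed today is still there tomorrow. This leads to our question. *How much freshness does a crawler lose by relying on samples instead of the right revisit frequencies, and how should it use the samples to lose the least?*

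The answer reverses the ranking of the two policies. It also shows that, in the worst case and for short cycles, a properly weighted sample is as good as complete knowledge of the past. We proceed as follows.

- In Section 2 we define staleness and the benchmark.
- In the first half of Section 3 we show that greedy has no constant guarantee, while proportional is within 4/3 of the benchmark on every change history.
- In the second half of Section 3 we introduce the *signed* policy, which achieves $\alpha\approx1.1777$ for short cycles.
- In Section 4 we prove matching lower bounds, using sites that open and close.

## 2 Framework

There are $T$ download cycles, with a budget of $R$ downloads in each. Every site has $N$ pages and is *open* during an interval of cycles. At most $M$ sites are open at once, and $r=R/(MN)\le 1$. Thus $Nr$ is the number of downloads per site per cycle. A *fixed collection*, as in [3], is the case where the same $M$ sites are always open.

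Pages change between cycles. A page is *stale* if it has changed since it was last downloaded. Pages that the crawler lacks when a site opens count as having just changed. A *change history* lists all openings, closings and changes. It is arbitrary, but it does not depend on the crawler's random choices.

### 2.1 Evaluation metric

Let $\rho_i(t)$ be the fraction of stale pages in site $i$ at the start of cycle $t$. The *staleness* of a run is

$$S=\frac1{MT}\sum_{t}\ \sum_{i\text{ open at }t}\rho_i(t).$$

For a fixed collection, $1-S$ is the freshness of [2], measured at the starts of the cycles.

### 2.2 Download policies

Our benchmark is a frequency-based policy. A *plan* $y$ assigns a frequency $y_i\in[0,1]$ to each site, subject to $N\sum_{i\text{ open}}y_i\le R$ in every cycle. Each page of site $i$ is revisited at evenly spaced times, $y_i$ times per cycle, with a uniformly random phase. After $j$ cycles, a change is still undetected with probability $(1-jy_i)_+$, where $z_+=\max(z,0)$.

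A *change interval* of a page starts at one of its changes. It lasts until the next change, the closing of the site, or the end of the run. If it contains $L$ cycles, the plan leaves the page stale for an expected

$$G_L(y_i)=\sum_{j=0}^{L-1}(1-jy_i)_+$$

of them. The plan's expected staleness $B(y)$ is the sum of these terms over all change intervals, divided by $MNT$.

The plan may be chosen with knowledge of the whole history. Round-robin on a fixed collection is a plan. So is the optimal policy of [2] when the pages of each site share a change rate. Different frequencies within one site are not covered.

**Example 1.** In site $A$, a fraction $\rho$ of the pages change before every cycle and the others never change. In site $A'$, changes arrive in a steady trickle, each on a different page. Suppose that an even split of the budget leaves a fraction $\rho$ of $A'$ stale. The sites then have equally many changed samples, yet downloading from $A$ does not reduce staleness. A plan that gives the whole budget to $A'$ roughly halves that site's stale fraction. The total drops from $2\rho$ to about $1.5\rho$, a factor of 4/3. □

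## 3 Sampling-based policies

As in [3], a sample costs one download.

### 3.1 Does greedy keep the copy fresh?

**Example 2.** Take a fixed collection with $R=N$, and let $T$ be a multiple of $M^2$. All pages of site 1 change before every cycle. In each other site, the same half of the pages change once every $M^2$ cycles.

Greedy takes $s$ samples per site. Every sample from site 1 has changed, and any other site ties with probability at most $2^{-s}$. When there is no tie, all remaining downloads go to site 1. If $s\to\infty$ and $s/N\to0$, the fraction of greedy's downloads that detect a change tends to 1, and its staleness tends to more than $1/2$. Round-robin, with $y_i=1/M$, has staleness at most $2/M$. □

So a nearly perfect detection rate is compatible with staleness that is $M/4$ times that of round-robin.

### 3.2 The proportional policy

Cho and Ntoulas specify how many pages the proportional policy takes from a site, but not which pages. We take them in a cyclic sweep. When a site opens, we arrange its pages in a uniformly random cyclic order and place a pointer. A page has *position* $u=k/N$ if it is the $k$-th next page to be downloaded. Small positions therefore hold the oldest copies.

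**Algorithm 1 (parameter $\tau$).** Let $s=\lceil (Nr)^{2/3}\rceil$ and $R'=R-M(s+1)$. In each cycle:

1. From each open site, sample $s$ pages independently and uniformly. Compare them with the stored copies, without storing them.
2. Give each changed sample $+1$ if its position is at most $\tau$, and $-1$ otherwise. The *score* of a site is the sum of these values, or 0 if the sum is negative.
3. From site $i$, download the next $1+\lfloor R'\cdot\text{score}_i/\sum_j\text{score}_j\rfloor$ pages and advance its pointer. If all scores are 0, download one page per site.

The algorithm stays within the budget. Like round-robin, it remembers only an order and a pointer for each site. With $\tau=1$, the score is the number of changed samples, and we obtain the *proportional policy*.

**Theorem 1 (Proportional policy).** *Let $Nr\ge27$. For every change history, every $T$ and every plan $y$, the proportional policy satisfies*

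$$\mathbb E\,S\le\tfrac43\,B(y)+O\big((Nr)^{-1/3}\big).$$

*The constant in $O(\cdot)$ is absolute. The factor 4/3 cannot be lowered for this policy, even on a fixed collection of two sites.*

**Proof.** See Appendix A.3 and A.4. ■

The error depends on neither $T$ nor $M$, so the policy has no learning period.

### 3.3 The signed policy

The sites of Example 1 can be told apart without any history. In $A$, stale pages are spread evenly around the sweep, because they become stale again at once. In $A'$, they are concentrated among the old copies. A changed sample with a recent copy thus suggests that a download would soon be undone.

Let $\alpha=1.1776\ldots$ be the unique solution in $(1,2)$ of

$$\ln\frac{\alpha}{2(\alpha-1)}=\frac2\alpha-\frac12. \tag{1}$$

The *signed policy* is Algorithm 1 with $\tau=\alpha/2\approx0.589$. A changed sample counts for its site if its copy is among the oldest 58.9%, and against its site otherwise.

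**Theorem 2 (Signed policy).** *Let $Nr\ge27$. For every change history, every $T$ and every plan $y$, with $\delta=\max_i y_i$, the signed policy satisfies*

$$\mathbb E\,S\le\alpha\,(1+7\delta)\,B(y)+O\big((Nr)^{-1/3}\big).$$

*The constant in $O(\cdot)$ is absolute.*

**Proof.** See Appendix A.3. ■

The policy does not need to know $\delta$. This quantity is small when the plan takes many cycles to cover any one site, and it is always at most $R/N$. Section 4 shows that some dependence on $\delta$ is unavoidable.

### 3.4 What if change rates drift?

The plan in Theorems 1 and 2 is fixed for the whole run, but the guarantees also hold locally.

**Corollary 1 (Every window).** *The upper bounds of Theorems 1 and 2 hold on every window of consecutive cycles, against a plan chosen for that window, provided that the plan is charged as if all pages had changed just before the window.*

**Proof.** See Appendix A.3. ■

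## 4 Lower bounds

Call a policy *count-based* if, given the past, the numbers of pages it downloads from the open sites have a distribution that depends only on their current values $\rho_i$ and treats the sites symmetrically. Samples are included in these numbers. The policy may choose the individual pages in any way. The greedy, proportional and adaptive policies of [3], with random tie-breaking, are all count-based.

Call a policy *online* if it uses no information about the future. It may be randomized, remember everything, and know for free exactly which pages are stale.

**Theorem 3 (Optimality of both policies).** *Suppose that sites may open and close. Let $\delta>0$, and consider either*

*(a) count-based policies and a factor $\beta<4/3$, or*

*(b) all online policies and a factor $\beta<\alpha$.*

*Then there are $M,r,T_0$ and $c>0$ with the following property. For arbitrarily large $N$, every multiple $T$ of $T_0$ and every policy in the class, some change history and some plan with $\max_i y_i\le\delta$ give*

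$$\mathbb E\,S\ge\beta B(y)+c.$$

**Proof.** See Appendix A.5 and A.6. ■

Since $c$ depends on neither $N$ nor $T$, larger samples and longer learning periods do not help. Together, the theorems give the following optimal factors when sites may open and close.

| Information used | Optimal factor | Attained by |
|---|---|---|
| Counts of changed samples | $4/3$ | Proportional |
| Changed samples and their positions | $\alpha$, as $\delta\to0$ | Signed |
| The entire past, with change notifications | $\alpha$, as $\delta\to0$ | Signed |

**Example 3.** Short cycles are needed in the last two rows. Let $R=N$, and open two fully stale sites for a run of two cycles. Close one of them, chosen at random, after the first cycle. Any online policy has an expected sum of $\rho$ values of at least $2+\frac12$. The plan that gives frequency 1 to the survivor has sum 2. So for $\delta=1$ no factor below 5/4 is possible. □

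## 5 Related work

References [1, 2, 4] optimize revisit frequencies for known Poisson change rates. Cho and Garcia-Molina [2] already observed that chasing the fastest-changing pages harms freshness, and Example 2 is an instance of this effect. Olston and Pandey [10] avoid short-lived content by using per-page histories. Tan et al. [12] refine the sampling approach of [3] and evaluate it experimentally.

The closest guarantees come from online learning on a fixed set of pages. Upadhyay et al. [13] obtain $O(\sqrt T)$ regret for unknown Poisson rates. Kolobov, Bubeck and Zimmert [8] obtain $O(T^{2/3})$ regret when costs change adversarially between rounds, each round starting from synchronized copies. Their gradient estimator compares an observation taken inside a revisit interval with one taken at its end, an idea related to our signed score.

These algorithms compete with per-page frequencies, and their average regret vanishes on a fixed collection, so our results do not subsume them. Our guarantees need no stochastic model, no resets and no learning period. Theorem 3(b) also shows that vanishing average regret is impossible once sites open and close.

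In broadcast scheduling, serving the most-requested page is known to be poor for waiting time [7]. Serving pages in proportion to their outstanding requests is competitive with the offline optimum when given extra speed [5]. These are the analogues of greedy and proportional. Our benchmark is weaker, but we use no extra bandwidth, we pay for our observations, and we obtain exact constants. The factor 4/3 and the completion of the square behind it are familiar from selfish routing [11] and from proportional allocation games [6].

## 6 Conclusion and future work

Greedy is the best use of samples for detecting changes in one cycle, but it can leave the copy very stale. The proportional policy has the best worst-case staleness guarantee available from counts alone. For short cycles, the signed policy has the best guarantee available to any online crawler. Both optimality statements allow sites to open and close. Our results are theoretical, and we have not tuned the additive error for small sites. Two questions remain.

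- For unrestricted $\delta$, the optimal online factor lies between 5/4 and 4/3. What is its value?
- On a fixed collection, what is the best online factor when the additive error may not depend on $T$?

## References

[1] Y. Azar, E. Horvitz, E. Lubetzky, Y. Peres, and D. Shahaf. Tractable near-optimal policies for crawling. *PNAS*, 2018.

[2] J. Cho and H. Garcia-Molina. Synchronizing a database to improve freshness. *SIGMOD*, 2000.

[3] J. Cho and A. Ntoulas. Effective change detection using sampling. *VLDB*, 2002.

[4] E. Coffman, Z. Liu, and R. Weber. Optimal robot scheduling for web search engines. *Journal of Scheduling*, 1998.

[5] J. Edmonds and K. Pruhs. Multicast pull scheduling: when fairness is fine. *Algorithmica*, 2003.

[6] R. Johari and J. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research*, 2004.

[7] B. Kalyanasundaram, K. Pruhs, and M. Velauthapillai. Scheduling broadcasts in wireless networks. *Journal of Scheduling*, 2001.

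[8] A. Kolobov, S. Bubeck, and J. Zimmert. Online learning for active cache synchronization. *ICML*, 2020.

[9] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

[10] C. Olston and S. Pandey. Recrawl scheduling based on information longevity. *WWW*, 2008.

[11] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 2002.

[12] Q. Tan, Z. Zhuang, P. Mitra, and C. L. Giles. Designing efficient sampling techniques to detect webpage updates. *WWW*, 2007.

[13] U. Upadhyay, R. Busa-Fekete, W. Kotłowski, D. Pál, and B. Szörényi. Learning to crawl. *AAAI*, 2020.

## A Proofs of the theorems

### A.1 What the samples measure

Let $Nx_i(t)$ be the number of pages downloaded from site $i$ in step 3 of cycle $t$. Note that $x_i(t)>0$. If page $p$ of that site last changed just before cycle $t'\le t$, define

$$q_p(t)=\Big(1-\sum_{v=t'}^{t-1}x_i(v)\Big)_+.$$

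If it has not changed yet, put $q_p(t)=0$. The most recently downloaded pages occupy the largest positions. Hence **page $p$ is stale exactly when its position satisfies $u_p\le q_p$.**

The values $q_p$ depend on the random order through the policy's earlier decisions. We therefore need a bound that is uniform over all those decisions.

**Lemma 1.** *Arrange pages $1,\dots,N$ in a uniformly random cyclic order. Let $\Delta$ be the supremum of*

$$\Big|\frac1N\sum_p\big(\mathbf 1[u_p\le g_p]-g_p\big)\Big|$$

*over all pointer locations and all sequences $1\ge g_1\ge\dots\ge g_N\ge0$. Then $\mathbb E\Delta=O(N^{-1/3})$.*

**Proof.** Generate the order by sorting independent uniform labels in $[0,1]$. Split $1,\dots,N$ into at most $2N^{1/3}$ blocks of consecutive indices, each of size at most $2N^{2/3}$. For a block $K$, let $D_K$ be the maximum of $\big||K\cap J|-|K||J|/N\big|$ over arcs $J$ of the cyclic order.

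If $J$ is an initial segment of the sorted order, this difference equals $|K|\,|F_K(v)-F(v)|$ for some $v$. Here $F_K$ and $F$ are the empirical distribution functions of the labels in $K$ and of all labels. The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that the empirical distribution function of $n$ independent uniform variables deviates from the identity by more than $z$ with probability at most $2e^{-2nz^2}$. Its expected maximal deviation is therefore $O(n^{-1/2})$. Every arc is a difference of two initial segments or the complement of one such difference, so $\mathbb ED_K=O(\sqrt{|K|})$.

Let $g_K^+$ and $g_K^-$ be the largest and smallest values of $g$ on $K$. Comparing with the arcs $\{u\le g_K^+\}$ and $\{u\le g_K^-\}$ shows that $K$ contributes at most $D_K+|K|(g_K^+-g_K^-+1/N)$ to the sum, in absolute value. By monotonicity, $\sum_K(g_K^+-g_K^-)\le1$. Thus

$$N\Delta\le\sum_KD_K+2N^{2/3}+1,$$

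and the right side has expectation $O(N^{2/3})$. ■

For a given site and cycle, number the pages from most to least recently changed, with unchanged pages last. This numbering depends only on the change history. Both $q_p$ and $\min(q_p,\tau)$ are nonincreasing along it, so Lemma 1 applies to both.

### A.2 One change interval

We treat the two policies together. Define

$$\psi(q)=\lambda\big(2\min(q,\tau)-q\big),\qquad h(q)=aq+\psi(q),$$

with the following parameters.

| Policy | $a$ | $\tau$ | $\lambda$ | $\psi(q)$ | $h(q)$ | $\gamma(y)$ |
|---|---|---|---|---|---|---|
| Proportional | $3/4$ | $1$ | $1/4$ | $q/4$ | $q$ | $1$ |
| Signed | $1/\alpha$ | $1/(2a)$ | $a$ | $\min(aq,1-aq)$ | $\min(2aq,1)$ | $1+7y$ |

In both cases $\psi(q)\ge(1-a)q$ on $[0,1]$ and $1/(1-a)<7$. Hence $h\le7\psi$.

For the signed policy, also define

$$f(q)=\begin{cases}aq,&q\le\tau,\\[2pt] \dfrac1{4(1-aq)},&q\ge\tau.\end{cases}$$

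This function is increasing and satisfies $h^2=4f\psi$ and $h\le2f$. Equation (1) says precisely that

$$\int_0^1f(q)\,dq=\frac1{8a}+\frac1{4a}\ln\frac1{2(1-a)}=\frac12. \tag{2}$$

The root is unique because $\ln\frac1{2(1-a)}-2a+\frac12$ increases from $-\frac12$ to $\infty$ on $(\frac12,1)$.

**Lemma 2.** *Let $y\in[0,1]$, $q_0\in[0,1]$, $x_k>0$ and $q_{k+1}=(q_k-x_k)_+$. For either policy and every $L\ge1$,*

$$\sum_{k=0}^{L-1}\Big[h(q_k)-\psi(q_k)\frac y{x_k}\Big]_+\le\gamma(y)\,G_L(y).$$

**Proof.** *Proportional.* Let $V_L(q)=\sum_{j<L}(q-jy)_+$, which is convex and nondecreasing in $q$. For $q\ge0$ we have $V_L(q)=q+V_{L-1}(q-y)$.

The summand at $(q,x)$ is $dq$, where $d=(1-y/(4x))_+\in[0,1]$. Since $(2x-y)^2\ge0$, we have $dy\le x$. Therefore

$$\begin{aligned}dq+V_{L-1}\big((q-x)_+\big)&\le dq+V_{L-1}(q-dy)\\&\le d\big(q+V_{L-1}(q-y)\big)+(1-d)V_{L-1}(q)\\&\le V_L(q).\end{aligned}$$

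By induction on $L$, the sum is at most $V_L(q_0)\le V_L(1)=G_L(y)$.

*Signed.* If $y=0$, the claim follows from $h\le1$, so assume $y>0$. We first show that for every $\eta>0$,

$$\sum_k\Big[h(q_k)-\psi(q_k)\frac\eta{x_k}\Big]_+\le\frac1{2\eta}+2f(1). \tag{3}$$

The arithmetic–geometric mean inequality gives $h-\psi\eta/x\le fx/\eta$, and we also have $h\le2f$. So the $k$-th term is at most $f(q_k)d_k/\eta$, where $d_k=\min(x_k,2\eta)$. Terms with $q_k=0$ vanish.

For the remaining terms, the intervals $(q_k+2\eta-d_k,\ q_k+2\eta]$ are disjoint, and the $k$-th lies in $[q_k,1+2\eta]$. Extend $f$ by the constant $f(1)$ beyond 1. By monotonicity and (2),

$$\sum_kf(q_k)d_k\le\int_0^{1+2\eta}f=\frac12+2\eta f(1).$$

This proves (3).

Now let $b=\min(1,Ly)$ and $\eta=y/b$. Since $h\le1$,

$$[h-\psi y/x]_+\le(1-b)+b\,[h-\psi\eta/x]_+.$$

By (3), the sum in the lemma is at most

$$(1-b)L+\frac{b^2}{2y}+2f(1)\,b.$$

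The first two terms add up to $I=\int_0^L(1-yv)_+\,dv$, and $I\le G_L(y)$. Also $b\le2yI$ and $4f(1)=1/(1-a)<7$. The total is therefore at most $(1+7y)I$. ■

### A.3 Upper bounds in Theorems 1 and 2, and Corollary 1

Fix a plan. For an open site $i$ in a given cycle, define the following averages over its pages:

$$Q_i=\frac1N\sum_pq_p,\qquad W_i=\frac1N\sum_p\psi(q_p),\qquad \Gamma_i=\frac1N\sum_p\Big[h(q_p)-\psi(q_p)\frac{y_i}{x_i}\Big]_+.$$

A page contributes nothing before its first change. Summing Lemma 2 over all change intervals gives, for every outcome of the policy's random choices,

$$\frac1{MT}\sum_t\sum_i\Gamma_i(t)\le\gamma(\delta)B(y),\qquad\delta=\max_iy_i. \tag{4}$$

*Estimation error.* Let $\widehat W_i=\lambda\cdot\text{score}_i/s\in[0,1]$ and $e_i=|\widehat W_i-W_i|$. Given the state at the start of the cycle, the value of one sample lies in $[-1,1]$ and has mean

$$\frac1N\sum_p\big(2\cdot\mathbf 1[u_p\le\min(q_p,\tau)]-\mathbf 1[u_p\le q_p]\big).$$

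This is within $3\Delta$ of $W_i/\lambda$. The average of $s$ samples has standard deviation at most $s^{-1/2}$, and truncating at 0 only moves it closer to $W_i/\lambda\ge0$. Also $|\rho_i-Q_i|\le\Delta$. Since $N\ge Nr$, Lemma 1 yields

$$\mathbb Ee_i=O\big((Nr)^{-1/3}\big),\qquad\mathbb E|\rho_i-Q_i|=O\big((Nr)^{-1/3}\big). \tag{5}$$

*One cycle.* Put $\theta_i=\min(1,\widehat W_i/W_i)$, with $\theta_i=1$ if $W_i=0$. We have $z_+\ge\theta_iz$ for every real $z$. Moreover,

$$aQ_i+W_i\le7W_i,\qquad(1-\theta_i)W_i\le e_i,\qquad\theta_iW_i\le\widehat W_i.$$

It follows that

$$\Gamma_i\ge\theta_i\Big(aQ_i+W_i-W_i\frac{y_i}{x_i}\Big)\ge aQ_i+W_i-7e_i-\widehat W_i\frac{y_i}{x_i}.$$

If some score is positive, step 3 ensures $x_i\ge R'\widehat W_i/(N\sum_j\widehat W_j)$. The plan satisfies $N\sum_iy_i\le R$, so

$$\sum_i\widehat W_i\frac{y_i}{x_i}\le\frac R{R'}\sum_i\widehat W_i.$$

This also holds when all scores are 0. Summing over the open sites gives

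$$\sum_i\Gamma_i\ge a\sum_iQ_i-8\sum_ie_i-\Big(\frac R{R'}-1\Big)M. \tag{6}$$

For $Nr\ge27$ we have $s+1\le Nr/2$, so $R/R'-1\le2(s+1)/(Nr)=O((Nr)^{-1/3})$. Average (6) over the cycles and apply (4) and (5). We obtain

$$a\,\mathbb ES\le\gamma(\delta)B(y)+O\big((Nr)^{-1/3}\big),$$

which proves both upper bounds.

For Corollary 1, sum only over the window, and start a new change interval for every page in its first cycle. Lemma 2 allows any $q_0\in[0,1]$, so (4) holds with the stated charge. Statements (5) and (6) hold in each cycle separately. ■

### A.4 Tightness in Theorem 1

Fix an integer $k$. Take two sites that are always open, with $T=k^2$, $R=N/k$ and $N$ a multiple of $k^2$. In site 1, the same $N/k$ pages change before every cycle. In site 2, $N/k^2$ previously unchanged pages change before every cycle. The plan $y=(0,1/k)$ has

$$2B(y)\le\frac1k+\frac{k+1}{2k^2}.$$

Under the proportional policy, let $\nu/k$ and $\bar x$ be the time averages of $\mathbb E\rho_2$ and $\mathbb Ex_2$. Then $2\,\mathbb ES=(1+\nu)/k$.

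Let $N\to\infty$ with $k$ fixed. We have $\rho_1=1/k$, and the sampling error vanishes. So $x_2$ differs from $\rho_2/(k(\rho_1+\rho_2))$ by $o(1)$ in expectation. By concavity,

$$\bar x\le\frac{\nu}{k(1+\nu)}+o(1).$$

The pages that changed $j$ cycles ago contribute $k^{-2}\big(1-\sum_{v=t-j}^{t-1}x_2(v)\big)_+$ to $Q_2(t)$, for $t\ge j$. The time average of the expectation of this term is at least $k^{-2}(1-j/T-j\bar x)_+$. Summing over $j\ge0$ and using (5),

$$\frac\nu k\ge\frac1{2k^2(\bar x+k^{-2})}-o(1).$$

Together these bounds give $\nu\big(\frac\nu{1+\nu}+\frac1k\big)\ge\frac12-o(1)$. Letting $N\to\infty$ and then $k\to\infty$, we get $\liminf\nu\ge1$. So for every $\beta<4/3$ there is a $k$ for which $\mathbb ES-\beta B(y)$ stays above a positive constant as $N\to\infty$. ■

### A.5 Theorem 3(a)

In both parts of Theorem 3 we construct a random history that is independent of the policy's random choices. It suffices to prove the inequality on average, since some fixed history then satisfies it. We describe one epoch of $T_0$ cycles. A longer run repeats the construction with new sites.

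Take an integer $k\ge1/\delta$. Let $M=2$, $R=N/k$ and $T_0=2k$, with $N$ a multiple of $k$. A site $A$ is open throughout the epoch. It starts fully stale and does not change again.

In each cycle $t=0,\dots,2k-1$, a *decoy* site opens for that cycle only. Its stale fraction is drawn independently from the distribution of $\rho_A(t)$ under the given policy. This is well defined by induction, because $\rho_A(t)$ depends only on earlier decoys and on the policy's random choices.

The two stale fractions are independent and identically distributed. By symmetry, a count-based policy spends at most $R/2$ downloads on $A$ in expectation. Each download repairs at most one page, so $\mathbb E\rho_A(t)\ge1-t/(2k)$. Hence $U=\sum_t\mathbb E\rho_A(t)\ge k$.

The policy's expected sum of $\rho$ values is $2U$. The plan that gives frequency $1/k$ to $A$ and 0 to the decoys has expected sum $U+(k+1)/2$. Finally,

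$$2U-\beta\Big(U+\frac{k+1}2\Big)\ge2k-\beta\,\frac{3k+1}2,$$

which is positive for large $k$ when $\beta<4/3$. Dividing by $MT_0$ gives $c$. ■

### A.6 Theorem 3(b)

Let $a=1/\alpha$, and let $f$ be as in Appendix A.2. For $q\in[0,1]$ put

$$\sigma(q)=\max\Big(1,\ \frac1{2(1-aq)}\Big).$$

Checking the cases $q\le\tau$ and $q\ge\tau$ gives the identity $aq\sigma^2=f+\sigma(\sigma-1)$. By (2),

$$a\int_0^1q\sigma^2\,dq=\frac12+\int_0^1\sigma(\sigma-1)\,dq. \tag{7}$$

Take an integer $k\ge\max(2,1/\delta)$ and define

$$q_0=1,\qquad M_t=\lceil k\sigma(q_t)\rceil,\qquad q_{t+1}=q_t-1/M_t.$$

Let $T_0$ be the first $t$ with $q_t\le0$. The sequence $M_t$ is nonincreasing. Its last value is $M_{T_0-1}=k$, because $q_{T_0-1}\le1/k\le\tau$.

Set $M=M_0$ and $R=N$, with $N$ a multiple of $k$. Open $M_0$ fully stale sites, whose pages never change again. After each cycle $t<T_0-1$, close $M_t-M_{t+1}$ of the open sites, chosen uniformly at random. Close the rest at the end of the epoch.

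*Any online policy.* Let $Z_t=\sum_{i\text{ open}}\rho_i(t)$. One cycle of downloads lowers this sum by at most 1. Each page then survives the closings with probability $M_{t+1}/M_t$, whatever the policy has done. Thus

$$\mathbb EZ_{t+1}\ge\frac{M_{t+1}}{M_t}\,(\mathbb EZ_t-1),$$

and induction gives $\mathbb EZ_t\ge M_tq_t$. The points $q_t$ have spacing $1/M_t\le1/k$, so the following sums are Riemann sums. As $k\to\infty$,

$$\sum_t\mathbb EZ_t\ge\sum_tM_t^2q_t\,(q_t-q_{t+1})=k^2\Big(\int_0^1q\sigma^2\,dq+o(1)\Big).$$

*The plan.* Give frequency $1/k$ to the $k$ sites that stay open to the end, and 0 to the others. This respects the budget. The plan's sum of expected $\rho$ values does not depend on which sites close. It is at most

$$\sum_t(M_t-k)+\frac{k(k+1)}2=k^2\Big(\int_0^1\sigma(\sigma-1)\,dq+\frac12+o(1)\Big).$$

By (7), the ratio of the two bounds tends to $1/a=\alpha$. Given $\beta<\alpha$, choose $k$ so that the ratio exceeds $\beta$. Neither bound depends on $N$ or on the policy. Subtracting $\beta$ times the second from the first and dividing by $MT_0$ gives $c>0$. ■
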